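# Chow's statistic in a stream: One changepoint is harder than two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression with $p$ regressors on a stream which is read once, with memory polynomial in $p$ and in the logarithm of the number of observations. We ask how accurately the changepoint version of Chow's statistic (the sup-$F$ statistic) can be computed, and how the answer depends on the number of changepoints. For one changepoint there is a sharp threshold. If the information matrices before and after every admissible changepoint are proportional up to a factor $\kappa$, then every approximation factor above $1+\kappa$ is achievable, while every factor below $1+\kappa$ needs memory exponential in $p$, even with randomization. For a change in a multivariate mean the threshold is $2$. With no assumption on the design, a factor $c(p)\ge2$ is achievable if and only if $c(p)=\Omega(p)$. In contrast, the statistic for two or more changepoints can be approximated within $1+\varepsilon$, deterministically, in polynomial memory and for every design.

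## 1 Introduction

A standard check of the stability of a regression is to split the data at a point, compute Chow's $F$-statistic, and maximize over the point [2]. The same can be done with $m$ changepoints [4]. Černý [7] showed that many regression diagnostics can be computed in one pass with small memory. He singled out the maximal Chow statistic as one which seems to be hard, without a proof, and left the possibility of approximation open.

This paper is concerned with the question *how much accuracy must be lost when this statistic is computed in a stream, and whether the loss grows with $m$*. One would expect it to grow, since there are about $n^m$ segmentations of $n$ observations. The opposite is true.

- For **one changepoint**, the threshold for the approximation factor is exactly $1+\kappa$, where $\kappa\ge1$ measures the instability of the design. For unrestricted designs, the factor must be linear in the number $p$ of regressors (Theorems 3.3 and 5.1, Corollary 5.4).
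- For **two or more changepoints**, the factor $1+\varepsilon$ is achievable on all streams (Theorem 4.3).

The reason is as follows. The statistic for one changepoint can be determined by a brief excursion of the cumulative residuals. A stream can contain exponentially many excursions in nearly orthogonal directions, and only later data decide which one matters. Two changepoints can enclose an excursion. The statistic is then so large that the excursion has a negligible effect on any long segment.

Earlier work gives guarantees of other kinds. Streaming algorithms for segmentation [8, 16] approximate the minimal *residual* sum of squares. A test depends on the *reduction* of this sum, and when $F$ is of order one, the reduction is only a fraction of about $mp/n$ of the sum. Pishchagina et al. [15] compute the likelihood ratio statistic for one changepoint exactly, keeping $O(\log^p n)$ candidates in expectation on i.i.d. data. For larger $p$ they use projections onto a few coordinates. Moen [13] keeps a geometric grid of candidates and bounds the detection delay. We are not aware of an earlier polynomial-memory algorithm with a worst-case factor independent of $p$, or of a lower bound on this factor, even for a change in mean.

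Several of our tools are borrowed. The threshold $2$ for $\kappa=1$ is the square of the threshold $\sqrt2$ of Agarwal and Sharathkumar [1] for farthest points in a stream; see also [9]. Our ball filter and our use of nearly orthogonal vectors follow their ideas. In regression, however, the norm varies with the changepoint and depends on future data. Our partition into blocks is a two-sided version of the spectral histogram of [6]. The moment filter combines Khachiyan's update [10] with Barvinok's polynomial lifting [5]; related streaming ellipsoids appear in [12, 17]. The observation that a scan over all intervals controls its own discretization error is in the spirit of [3].

## 2 Computational model and changepoint statistics

### 2.1 The stream model

The data points $z_i=(x_i^{\mathrm T},y_i)^{\mathrm T}\in\mathbb Z^{p+1}$, $i=1,\dots,n$, have entries of absolute value at most $2^L$. They are read once, in order, and $n$ is not known in advance. *Polynomial memory* means a number of bits polynomial in $p$, $L$ and $\log n$. This is the model of [7], except that the data are integers (equivalently, fixed-point numbers) and the dependence on $L$ need not be linear.

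Each data point carries a flag telling whether a changepoint may follow it. The flagged indices form a nonempty *admissible set* $K\subseteq\{1,\dots,n-1\}$.

### 2.2 The statistics

For $0\le a\le b\le n$ put
$$
G(a,b)=\sum_{a<i\le b}z_iz_i^{\mathrm T},\qquad J(a,b)=\sum_{a<i\le b}x_ix_i^{\mathrm T},\qquad R(a,b)=\min_\theta\sum_{a<i\le b}(y_i-x_i^{\mathrm T}\theta)^2 .
$$
No assumption on ranks is made. Whenever an algorithm stores an index $k$, it also stores $G(0,k)$. It can then evaluate $J(a,b)$ and $R(a,b)$ exactly for any stored $a,b$. We write $U=(p+1)n4^L$, which bounds the trace of $G(0,n)$.

For $S=\{k_1<\dots<k_s\}\subseteq K$ with $s\le m$, set $k_0=0$, $k_{s+1}=n$ and
$$
E(S)=\sum_{i=0}^sR(k_i,k_{i+1}),\qquad \Delta(S)=R(0,n)-E(S),\qquad F(S)=\frac{n-(m+1)p}{mp}\cdot\frac{\Delta(S)}{E(S)} .
$$
We call $\Delta(S)$ the *gain* of $S$. We assume $n>(m+1)p$, and read $0/0$ as $0$ and a positive number divided by $0$ as $\infty$. The statistic for $m$ changepoints is
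$$
F^{(m)}=\max_{|S|\le m}F(S).
$$
For $m=1$ we write $F_k=F(\{k\})$; then $F^{(1)}$ is statistic (11) of [7]. An algorithm *$c$-approximates* $F^{(m)}$ if its output lies in $[F^{(m)}/c,\ F^{(m)}]$.

Let $\kappa_k$ be the least $\kappa\ge1$ such that
$$
\lambda J(0,k)\preceq J(k,n)\preceq\kappa\lambda J(0,k)\quad\text{for some }\lambda>0,
$$
and let $\kappa_k=\infty$ if there is none. A stream is *$\kappa$-stable* if $\kappa_k\le\kappa$ for all $k\in K$.

**Remark 1.** A sequence of $p$-dimensional observations can be streamed coordinate by coordinate, with the regressors cycling through the standard basis and with $K$ consisting of the multiples of $p$. This stream is $1$-stable, and the maximal gain is the Gaussian likelihood ratio statistic for changes in mean with unit covariance. The proofs below show that all our bounds also hold for the maximal gain in place of $F^{(m)}$.

### 2.3 Scores and thin intervals

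Fix a time $t$. Let $r_i$ be the least-squares residuals of the first $t$ points, and define the *scores at time $t$* by $g_k=\sum_{i\le k}r_ix_i$. Regressing the residuals on the regressors within a segment gives
$$
\sum_{a<i\le b}r_i^2-R(a,b)=(g_b-g_a)^{\mathrm T}J(a,b)^+(g_b-g_a).\tag{1}
$$
Here $^+$ denotes the pseudoinverse, and $g_b-g_a\in\operatorname{range}J(a,b)$. Since $g_0=g_t=0$,
$$
C(k,t):=R(0,t)-R(0,k)-R(k,t)=g_k^{\mathrm T}\big(J(0,k)^++J(k,t)^+\big)g_k.\tag{2}
$$

Throughout, $\eta$ is the reciprocal of a positive integer. An interval $[a,b]$ with $b\le t$ is *thin at time $t$* if
$$
J(a,b)\preceq\eta J(0,a)\quad\text{and}\quad J(a,b)\preceq\eta J(b,t).
$$
It then remains thin at all later times. With such an interval we associate the seminorm
$$
\|v\|^2=v^{\mathrm T}\big(J(0,a)^++J(b,t)^+\big)v.
$$
The Euclidean norm is written $|v|$.

**Lemma 2.1.** *Let $[a,b]$ be thin at time $t$ and let $a\le k\le k'\le b$. Then*

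*(i) $C(k,t)\le\|g_k\|^2\le(1+\eta)C(k,t)$;*

*(ii) $\|v\|^2\le2\eta\,v^{\mathrm T}J(k,k')^+v$ for all $v\in\operatorname{range}J(k,k')$.*

*Proof.* If $0\preceq P\preceq\lambda Q$ and $v\in\operatorname{range}P$, then $v^{\mathrm T}Q^+v\le\lambda v^{\mathrm T}P^+v$. This follows from $v^{\mathrm T}P^+v=\sup_w(2w^{\mathrm T}v-w^{\mathrm T}Pw)$. For (i), apply it to
$$
J(0,a)\preceq J(0,k)\preceq(1+\eta)J(0,a),\qquad J(b,t)\preceq J(k,t)\preceq(1+\eta)J(b,t)
$$
and use (2). For (ii), apply it to $J(k,k')\preceq\eta J(0,a)$ and $J(k,k')\preceq\eta J(b,t)$. □

## 3 Negative results based on a communication argument

### 3.1 Two auxiliary facts

**Lemma 3.1** ([11]). *Suppose that Alice holds $\sigma\in\{0,1\}^N$, Bob holds $j\in\{1,\dots,N\}$, and Alice sends Bob one message. A randomized protocol in which Bob finds $\sigma_j$ with probability at least $2/3$ on every input needs messages of $\Omega(N)$ bits.*

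**Lemma 3.2.** *Let $p\ge16$ and $0<\rho<1$. There are at least*
$$
\big\lfloor p^{-1}\max\{e^{\rho^2p/4},\ p^{\rho\sqrt p/8}\}\big\rfloor
$$
*vectors in $\{0,\pm1\}^p$, all of the same nonzero length, such that any two distinct ones satisfy $|\sum_{r\in I}w_rw'_r|\le\rho|w|^2$ for every interval $I$ of coordinates.*

*Proof.* Take $Z$ independent random sign vectors. By Hoeffding's inequality, a given pair fails on a given interval with probability at most $2e^{-\rho^2p/2}$. There are fewer than $Z^2/2$ pairs and at most $p^2$ intervals, so any $Z\le e^{\rho^2p/4}/p$ is possible.

For the second bound we use the designs of [14]. Choose a prime $q\in[\sqrt p/2,\sqrt p]$. Take the indicator vectors of the graphs of all polynomials over $\mathbb F_q$ of degree at most $\rho q$, padded with zeros. Each graph has $q$ points and two graphs share at most $\rho q$ points. Their number is at least $q^{\rho q}\ge p^{\rho\sqrt p/8}$. □

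### 3.2 The main negative result: The factor $1+\kappa$ cannot be improved

**Theorem 3.3.** *Let $p\ge16$, $1\le\kappa\le p$, $0<\delta<1/2$, and suppose that*
$$
N=\Big\lfloor\frac1{2p}\exp\Big(\frac1{600}\max\Big\{\frac{\delta^2p}{\kappa},\ \delta\sqrt{\frac p\kappa}\,\ln p\Big\}\Big)\Big\rfloor\ge1 .
$$
*There is a family of streams with $n=O(Np\kappa/\delta)$, $L=O(\log n)$ and $\kappa_k\le\kappa$ for all multiples $k$ of $p$ in $(0,n)$, such that every algorithm which $(1-\delta)(1+\kappa)$-approximates $F^{(1)}$ on each of them with probability at least $2/3$ uses $\Omega(N)$ bits. This holds for every admissible set containing the multiples of $p$ in $[0.4n,0.6n]$.*

*Proof.* Put $\eta=1/\lceil11/\delta\rceil$, so that $\delta/12\le\eta\le\delta/11$. Round $\sqrt\kappa$ down to a multiple of $\eta$. This keeps $\kappa\ge1$ and multiplies $1+\kappa$ by at least $1-2\eta$. It is therefore enough to produce a gap of $(1-8\eta)(1+\kappa)$ for the rounded $\kappa$.

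Apply Lemma 3.2 with $\rho=\eta/\sqrt\kappa$. Normalize $2N$ of the vectors to unit length and call them $u_{i,0},u_{i,1}$, $i=1,\dots,N$. Given $\sigma$ and $j$, define
$$
u=u_{j,1},\quad T=I-(1-\kappa^{-1/2})uu^{\mathrm T},\quad M=\Big\lceil\frac{2N\kappa}\eta\Big\rceil,\quad\omega=\frac M{\eta^2}+2N,\quad\beta=-\Big(\frac1M+\frac1{\kappa\omega}\Big)u .
$$
A *round* is a group of $p$ data points, described by a $p\times p$ matrix of regressors and a vector of responses. The stream has three parts:

1. $M$ rounds with matrix $\eta^{-1}I$ and response $0$;
2. for $i=1,\dots,N$, two rounds with matrix $I$ and responses $u_{i,\sigma_i}$ and $-u_{i,\sigma_i}$;
3. $M$ rounds with matrix $T$ and response $T\beta$.

Alice can generate parts 1 and 2, and Bob can generate part 3. The data become integers with $L=O(\log n)$ after multiplying all regressors by one constant and all responses by another. These constants do not depend on $\sigma$ or $j$ and do not affect $F_k$ or $\kappa_k$, so we compute with the unscaled data.

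*Stability.* If $p$ divides $k$, both $J(0,k)$ and $J(k,n)$ are nonnegative combinations of $I$ and $T^2$. Each is thus a positive multiple of $I-(1-s)uu^{\mathrm T}$ for some $s\in[1/\kappa,1]$. Hence $\kappa_k\le\kappa$.

*The fit.* The normal equations are $(\omega I+MT^2)\widehat\theta=MT^2\beta$, and $T^2u=u/\kappa$. Therefore
$$
\widehat\theta=-\frac u{\kappa\omega},\qquad R(0,n)=2N+R_0,\qquad R_0:=\frac1{\kappa^2\omega}+\frac1{\kappa M}\le\frac{1+1/\kappa}M .
$$
In particular, $R(0,n)$ does not depend on $\sigma$ or $j$.

*Changepoints outside part 2.* Let $a=pM$ and $b=p(M+2N)$. For $k\notin[a,b]$, replacing the responses of part 2 by zeros changes neither $\widehat\theta$ nor $g_k$. By (2), it does not change $C(k,n)$. The modified stream has residual sum of squares $R_0$, so
$$
M\,C(k,n)\le MR_0\le1+1/\kappa .\tag{3}
$$

*Changepoints inside part 2.* The interval $[a,b]$ is thin at time $n$. Put
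$$
|v|_*^2=v^{\mathrm T}T^{-2}v=|v|^2+(\kappa-1)(u^{\mathrm T}v)^2 .
$$
Then $M\|v\|^2=\eta^2|v|^2+|v|_*^2$. By Lemma 2.1(i), for $k\in[a,b]$,
$$
(1+\eta)^{-1}|g_k|_*^2\le M\,C(k,n)\le(1+\eta)|g_k|_*^2 .\tag{4}
$$
Let $s_k=\sum_{i\le k}y_ix_i$. Since $J(0,k)=\omega I-J(k,b)$,
$$
g_k=s_k+\frac u\kappa-\frac{J(k,b)u}{\kappa\omega}.
$$
The last term has $|\cdot|_*$-norm at most $2N/\omega\le\eta$. The vector $s_k$ is the restriction of some $u_{i,\sigma_i}$ to an interval of coordinates.

If $\sigma_j=0$, then $u$ is not among Alice's vectors. Hence $|u^{\mathrm T}s_k|\le\rho$ and
$$
|s_k+u/\kappa|_*^2=|s_k|^2+(\kappa-1)(u^{\mathrm T}s_k)^2+2u^{\mathrm T}s_k+1/\kappa\le(1+\eta)^2(1+1/\kappa).
$$
Together with (3) and (4), this gives
$$
M\,C(k,n)\le(1+\eta)(1+2\eta)^2(1+1/\kappa)\qquad\text{for all }1\le k<n.\tag{5}
$$
If $\sigma_j=1$, let $k$ be the end of the round with response $u$. This is a multiple of $p$ in $[0.4n,0.6n]$, and $s_k=u$. Since $|u+u/\kappa|_*^2=(1+\kappa)(1+1/\kappa)$,
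$$
M\,C(k,n)\ge(1+\eta)^{-1}(1-\eta)^2(1+\kappa)(1+1/\kappa).\tag{6}
$$

The ratio of the bounds (6) and (5) is at least $(1-8\eta)(1+\kappa)$. The statistic $F_k$ is a fixed multiple of $C(k,n)/(R(0,n)-C(k,n))$, so the gap in $F^{(1)}$ is at least as large. Alice now runs the algorithm on her parts and sends its memory to Bob, who finishes the run and learns $\sigma_j$. Lemma 3.1 completes the proof. □

**Remark 2.** Each round of part 1 may be replaced by $\eta^{-2}$ rounds with matrix $I$ without affecting (5) or (6). For $\kappa=1$ the result is a stream of the form in Remark 1. Thus the barrier $2$ already holds for a change in mean.

## 4 Positive results: Two or more changepoints

### 4.1 A partition into thin blocks

We keep the admissible indices read so far partitioned into *blocks*. A block consists of all admissible indices between its first element $a$ and its last element $b$, and these two endpoints are stored. A new admissible index forms a block of its own. After each data point, we merge neighbouring blocks for as long as some two have a thin union. Thus every block is thin.

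**Lemma 4.1.** *There are always $O(p^2\eta^{-1}\log U)$ blocks.*

*Proof.* After merging, pair off neighbouring blocks. This gives disjoint intervals $[a_i,b_i]$, none of which is thin. Consider those violating the first condition, so that $J(0,b_i)\not\preceq(1+\eta)J(0,a_i)$.

Along the chain $J(0,a_1)\preceq J(0,b_1)\preceq J(0,a_2)\preceq\cdots$, the rank increases at most $p$ times. Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues. For these matrices it is an integer in $[1,U^p]$, being up to sign a coefficient of the characteristic polynomial. While the rank is constant, so is the range. During that time $\operatorname{pdet}$ does not decrease, and it grows by a factor exceeding $1+\eta$ at each violation. Hence there are $O(p^2\eta^{-1}\log U)$ violations.

The second condition is treated in the same way, using the matrices $J(\cdot,t)$ in reverse order. □

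### 4.2 The denominator

The denominator of $F$ is handled by the method of Guha, Koudas and Shim [8].

**Lemma 4.2.** *For $m\ge1$, a set $S'$ with $|S'|\le m$ and $E(S')\le(1+\eta)^m\min_{|S|\le m}E(S)$ can be found, together with $E(S')$, in memory polynomial in $p,L,\log n,m,1/\eta$.*

*Proof.* The least residual sum on the first $t$ points with at most $j$ changepoints satisfies $E_0(t)=R(0,t)$ and
$$
E_j(t)=\min\Big\{R(0,t),\ \min_{k\in K,\,k<t}\big[E_{j-1}(k)+R(k,t)\big]\Big\}.
$$
Compute values $\widehat E_j(t)$ by the same recursion, with $k$ restricted as follows. Divide the nonnegative numbers into the classes $\{0\}$ and $[(1+\eta)^i,(1+\eta)^{i+1})$, $i\in\mathbb Z$. For each $j$ and each class, keep only the latest admissible $k$ with $\widehat E_{j-1}(k)$ in that class, together with this value and its segmentation.

Every admissible $k<t$ has a kept $k'\in[k,t)$ in its class, and $R(k',t)\le R(k,t)$. By induction, $\widehat E_j(t)\le(1+\eta)^jE_j(t)$. A nonzero $R(a,b)$ is a ratio of integer Gram determinants and is at least $U^{-p}$. All values are at most $U$. Hence only $O(p\eta^{-1}\log U)$ classes occur. □

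This reduces the approximation of $F$ to that of the gain. Suppose we have found a set $S$. Let $\widehat S$ be the one of $S,S'$ with the larger gain, taking $S$ in case of a tie. It also has the smaller residual sum. Thus, for every $S_0$ with $|S_0|\le m$,
$$
\Delta(S_0)\le c\,\Delta(S)\quad\Longrightarrow\quad F(S_0)\le c(1+\eta)^mF(\widehat S).\tag{7}
$$

### 4.3 The approximation scheme

**Theorem 4.3.** *Let $m\ge2$ and $0<\varepsilon<1$. There is a deterministic algorithm with memory polynomial in $p,L,\log n,m,1/\varepsilon$ which, on every stream, outputs a set $\widehat S\subseteq K$ with $|\widehat S|\le m$ and the value $F(\widehat S)\ge F^{(m)}/(1+\varepsilon)$.*

*Proof.* We compute numbers $W_j(t)$, $0\le j\le m$. Each is the gain, on the first $t$ points, of a set of at most $j$ changepoints, and this set is stored with the number. For each block $B$ and each $j<m$, we keep a representative $k(B,j)\in B$ maximizing $W_j$ over $B$.

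**Algorithm 1** Processing the $t$-th data point

```
{1} update G(0,t);  W_0(t) := 0
{2} for j = 1,...,m:
        W_j(t) := the maximum of 0 and of W_{j-1}(k) + C(k,t),
                  where k = k(B,j-1) and B ranges over the blocks
{3} if t is admissible, add the block {t}, represented by t
{4} while two neighbouring blocks have a thin union, merge them,
        keeping for each j the representative with the larger W_j
```

Let $\Delta^*=\max_{|S|\le m}\Delta(S)$. We claim that if $k,k'$ lie in the same block in step {2} at a time $t\in K\cup\{n\}$, then the scores at time $t$ satisfy
$$
\|g_k-g_{k'}\|^2\le4\eta\Delta^*.\tag{8}
$$

Assume $k<k'$ and put
$$
\Gamma=R(0,t)-R(0,k)-R(k,k')-R(k',t).
$$
This is the sum of the nonnegative quantities (1), taken at time $t$, over three segments. Keeping only the middle segment and using Lemma 2.1(ii), we get $\|g_k-g_{k'}\|^2\le2\eta\Gamma$.

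Now let $e(a,b)\ge0$ denote the quantity (1) taken at time $n$. The gain of any set is the sum of $e$ over its segments. Therefore
$$
\Gamma=e(0,k)+e(k,k')+e(k',t)-e(0,t)\le\Delta(\{k,k'\})+\Delta(\{k',t\}\setminus\{n\})\le2\Delta^* .
$$
This proves (8). The last inequality is the only place where $m\ge2$ is used.

Suppose also that $C(k,t)\le\Delta^*$. For $k,k'$ in either order, (8) and Lemma 2.1(i) give
$$
(1+\eta)C(k',t)\ge\Big(\sqrt{C(k,t)}-2\sqrt{\eta\Delta^*}\Big)_+^2\ge C(k,t)-4\sqrt\eta\,\Delta^*,
$$
and so
$$
C(k',t)\ge C(k,t)-5\sqrt\eta\,\Delta^*.\tag{9}
$$

Let $k_1<\dots<k_s$ attain $\Delta^*$, and let $k_{s+1}=n$. By telescoping, $\Delta^*=\sum_{i=1}^sC(k_i,k_{i+1})$, so each term is at most $\Delta^*$. At time $k_{i+1}$, the block containing $k_i$ has a representative $k'$ with $W_{i-1}(k')\ge W_{i-1}(k_i)$. By (9),
$$
W_i(k_{i+1})\ge W_{i-1}(k_i)+C(k_i,k_{i+1})-5\sqrt\eta\,\Delta^* .
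$$
Summing gives $\max_jW_j(n)\ge(1-5m\sqrt\eta)\Delta^*$.

Take $\eta$ to be a sufficiently small multiple of $\varepsilon^2/m^2$, run the algorithm of Lemma 4.2 in parallel, and apply (7). By Lemma 4.1, Algorithm 1 stores $O(m^3p^2\varepsilon^{-2}\log U)$ indices. Each $W_j$ is a signed sum of at most $m+2$ values of $R$, so it has polynomial bit size. □

**Remark 3.** One might try to reduce one changepoint to two by padding. Put one round with matrix $I$ and response $(H,0,\dots,0)^{\mathrm T}$ in front of a stream from Theorem 3.3, where $H^2>2R(0,n)$ and $K$ consists of the multiples of $p$. An optimal pair must cut this round off, since otherwise its residual sum is at least $H^2/2$. Bob knows the total residual sum, which does not depend on $\sigma$. So the exact value of $F^{(2)}$ reveals the original $F^{(1)}$, and $\varepsilon=0$ is impossible in Theorem 4.3. The reduction does not preserve approximation, because it adds a huge term to the gain.

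## 5 Positive results: One changepoint

The main result of this section matches Theorem 3.3. The algorithm does not need to know $\kappa$.

**Theorem 5.1.** *Let $0<\varepsilon<1$, let $d\ge1$ be an integer and put $D=\binom{p+d}d$. There is a deterministic algorithm with memory polynomial in $D,L,\log n,1/\varepsilon$ which, on every stream, outputs $\widehat k\in K$ and $F_{\widehat k}$ such that*
$$
F_k\le(1+\varepsilon)\min\{1+\kappa_k,\ (4D)^{1/d}\}\,F_{\widehat k}\qquad\text{for all }k\in K.
$$

### 5.1 Two filters

We maintain the blocks of Section 4.1. When an admissible index $a$ arrives, we start two *filters*. They read all later admissible indices, including those beyond the block of $a$. They are deleted when $a$ ceases to be the first element of a block.

Let $\alpha$ be the minimum-norm least-squares estimate from the first $a$ points. At time $k$ we can compute
$$
h_k=\sum_{a<i\le k}(y_i-x_i^{\mathrm T}\alpha)x_i .
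$$
A filter keeps a list of selected indices, initially $\{a\}$, and a probability distribution on the list. To *select* $k$ means to multiply all weights by $1-\gamma$ and append $k$ with weight $\gamma$. Below, $\mathbb E$ is the expectation under the current distribution, and $h$ is the vector of the random index.

- **Ball filter** ($\gamma=\eta/4$). Put $|v|_0^2=v^{\mathrm T}J(0,a)^+v$, $\bar h=\mathbb Eh$ and $V=\mathbb E|h-\bar h|_0^2$. Select $k$ if $|h_k-\bar h|_0^2>(1+\eta)V$.
- **Moment filter** ($\gamma=1/(2D)$). Let $\varphi(h)\in\mathbb R^D$ list the monomials in $h$ of degree at most $d$, and put $\Phi=\mathbb E\,\varphi(h)\varphi(h)^{\mathrm T}$. Select $k$ if $\varphi(h_k)\varphi(h_k)^{\mathrm T}\not\preceq4D\,\Phi$.

In this section, "poly" means polynomial in $D,L,\log n,1/\eta$.

**Lemma 5.2.** *Each filter selects poly many indices and uses poly memory.*

*Proof.* The objects $J(0,a)^+$, $h_k$ and $\varphi(h_k)$ are rational and have poly bit size.

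A selection in the ball filter replaces $V$ by
$$
(1-\gamma)V+\gamma(1-\gamma)|h_k-\bar h|_0^2\ge(1+\eta^2/8)V.
$$
After the first selection $V\ge2^{-\mathrm{poly}}$, and always $V\le2^{\mathrm{poly}}$. So there are poly many selections.

In the moment filter, $\operatorname{pdet}\Phi$ starts at $1$, because $h_a=0$, and never exceeds $2^{\mathrm{poly}}$. Let $r=\operatorname{rank}\Phi$, so that $(1-\gamma)^r\ge1/2$, and suppose that $\varphi=\varphi(h_k)$ is selected. If $\varphi\in\operatorname{range}\Phi$, then $\varphi^{\mathrm T}\Phi^+\varphi>4D$, and $\operatorname{pdet}\Phi$ is multiplied by
$$
(1-\gamma)^r\Big(1+\frac\gamma{1-\gamma}\varphi^{\mathrm T}\Phi^+\varphi\Big)\ge\frac32 .
$$
Otherwise the rank grows, which happens at most $D$ times. In that case $\operatorname{pdet}\Phi$ is multiplied by $(1-\gamma)^r\gamma\operatorname{dist}(\varphi,\operatorname{range}\Phi)^2$. This is at least $2^{-\mathrm{poly}}$, since the range is spanned by at most $D$ vectors $\varphi(h_j)$. Again there are poly many selections.

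Consequently the weights also have poly bit size. □

The next lemma shows that the selected indices contain an approximately farthest point from any centre, in a seminorm which is known only at the end of the stream.

**Lemma 5.3.** *Let $[a,b]$ be a block at time $n$, with seminorm $\|\cdot\|$. For every $k$ in the block and every $\xi\in\mathbb R^p$, one of the filters of $a$ has selected an index $j\in[a,k]$ with*
$$
\|\xi+h_k\|^2\le c_k\|\xi+h_j\|^2,\qquad c_k:=\min\{(1+\eta)^3(1+\kappa_k),\ (4D)^{1/d}\}.
$$

*Proof.* If $k$ was selected, take $j=k$. Otherwise consider each filter at the moment it rejected $k$.

*Ball filter.* Assume $\kappa_k<\infty$ and put $\kappa'=(1+\eta)^2\kappa_k$. By thinness and the definition of $\kappa_k$, there is $\lambda>0$ with
$$
\lambda J(0,a)\preceq J(b,n)\preceq\kappa'\lambda J(0,a).
$$
These matrices have the same range. Passing to pseudoinverses gives
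$$
\nu|v|_0^2\le\|v\|^2\le\kappa'\nu|v|_0^2,\qquad\nu=1+1/(\kappa'\lambda).
$$
Put $\tau^2=\mathbb E\|h-\bar h\|^2\ge\nu V$. Since $k$ was rejected, $\|h_k-\bar h\|^2\le(1+\eta)\kappa'\tau^2$. The triangle and Cauchy–Schwarz inequalities yield
$$
\|\xi+h_k\|^2\le\big(1+(1+\eta)\kappa'\big)\big(\|\xi+\bar h\|^2+\tau^2\big)\le(1+\eta)^3(1+\kappa_k)\,\mathbb E\|\xi+h\|^2 .
$$

*Moment filter.* Rejection means that $P(h_k)^2\le4D\,\mathbb EP(h)^2$ for every polynomial $P$ of degree at most $d$. Choose a linear functional $f$ with $|f(v)|\le\|v\|$ for all $v$ and $f(\xi+h_k)=\|\xi+h_k\|$. Taking $P(h)=f(\xi+h)^d$ gives
$$
\|\xi+h_k\|^{2d}\le4D\,\mathbb E\|\xi+h\|^{2d}.
$$

In both cases the expectation is at most the maximum over the selected indices. □

### 5.2 From the filters to the statistic

*Proof of Theorem 5.1.* At the end of the stream, evaluate $C(j,n)$ for all indices $j$ on the lists, and let $\widehat C$ be the largest value. The memory bound follows from Lemmas 4.1, 4.2 and 5.2.

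Let $k$ lie in the block $[a,b]$, and let $\widehat\theta$ be a least-squares estimate from the whole stream. The scores at time $n$ satisfy
$$
g_a=J(0,a)(\alpha-\widehat\theta),\qquad g_k=g_a+h_k+J(a,k)(\alpha-\widehat\theta).
$$
By Lemma 2.1(ii) and thinness,
$$
\|g_k-g_a-h_k\|^2\le2\eta(\alpha-\widehat\theta)^{\mathrm T}J(a,k)(\alpha-\widehat\theta)\le2\eta^2g_a^{\mathrm T}J(0,a)^+g_a\le2\eta^2\|g_a\|^2.\tag{10}
$$
The same holds for every index of the block.

Every selected $j\in[a,b]$, including $a$, has $\|g_j\|\le H:=\sqrt{(1+\eta)\widehat C}$ by Lemma 2.1(i). Apply Lemma 5.3 with $\xi=g_a$, and use (10) for both $k$ and $j$:
$$
\sqrt{C(k,n)}\le\|g_k\|\le\sqrt{c_k}\,(1+2\eta)H+2\eta H\le\sqrt{c_k}\,(1+4\eta)H .
$$
Thus $\Delta(\{k\})\le(1+\eta)(1+4\eta)^2c_k\widehat C$. Take $\eta$ to be a sufficiently small multiple of $\varepsilon$ and apply (7). □

### 5.3 The thresholds

**Corollary 5.4.** *The following statements about $F^{(1)}$ hold for deterministic and for randomized algorithms.*

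*(a) Let $1\le\kappa=o(p)$ and fix $0<\varepsilon<1/2$. On $\kappa$-stable streams, the factor $(1+\varepsilon)(1+\kappa)$ is achievable in polynomial memory, and the factor $(1-\varepsilon)(1+\kappa)$ is not.*

*(b) Fix $\kappa\ge1$ and $1<c<1+\kappa$. On $\kappa$-stable streams, the memory needed for the factor $c$ is $2^{\Theta(p)}$, up to a factor polynomial in $L$ and $\log n$.*

*(c) On unrestricted streams, a factor $c(p)\ge2$ is achievable in polynomial memory if and only if $c(p)=\Omega(p)$.*

*Proof.* (a) Use Theorem 5.1 with $d=1$. For the lower bound use Theorem 3.3, with $K$ consisting of the multiples of $p$. There $N$ grows faster than any power of $p$, while $L$ and $\log n$ are $O(\log N)$.

(b) Theorem 3.3 with a small fixed $\delta$ gives $N=2^{\Omega(p)}$ with $L,\log n=O(p)$. For the upper bound take $d=\lambda p$ with a large fixed integer $\lambda$. Then $D\le(e(1+\lambda))^p$, and $(4D)^{1/d}\le(4e(1+\lambda))^{1/\lambda}$, which tends to $1$ as $\lambda\to\infty$.

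(c) We have $(4D)^{1/d}\le4e(1+p/d)$, and for each fixed $p$ the left side tends to $1$ as $d\to\infty$. So if $c(p)=\Omega(p)$, one fixed $d$ and $\varepsilon=1/2$ serve for all $p$, and $D$ is polynomial in $p$. Otherwise $c(p)=o(p)$ along a subsequence. There Theorem 3.3 with $\kappa=2c(p)$ and $\delta=1/4$ gives a superpolynomial bound, as in (a). □

## 6 Conclusions

We have determined the accuracy with which the maximal Chow statistic can be computed in one pass and polynomial memory. For one changepoint, the hardness suspected in [7] holds even for approximation: the threshold is $1+\kappa$ on $\kappa$-stable streams, and the factor is linear in $p$ in general. For two or more changepoints, any fixed relative accuracy is achievable on every stream.

Two questions remain open. We have not determined the base of the exponential in Corollary 5.4(b). Also, Theorem 4.3 uses the fact that any two admissible indices may serve as changepoints together. It does not cover the variant of [4] in which every segment must contain a fixed fraction of the data.
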